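\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cm}{\mathcal{M}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Nearly Optimal Evaluation Complexity of Riemannian Derivative-Free Methods for Tangent Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao, Zhao, Bai and Jin proved that their Riemannian derivative-free Polak-Ribi\`ere-Polyak method either makes a tangent vector field $F$ arbitrarily small or accumulates only where $\ip{JF[F]}{F}=0$. We determine, up to logarithmic factors, the cost of reaching this alternative. Let $L$ be a Lipschitz constant of the problem, let $\epsilon$ be the tolerance for $\|F\|$, let $\theta$ be the tolerance for $|\ip{JF[F]}{F}|/\|F\|^2$, and put $\kappa=L/\theta$. We first show that their method, with geometrically decreasing line search tolerances, needs $O(\kappa^2|\log\epsilon|+|\log\epsilon|^2)$ iterations. Then we show that every deterministic method needs $\Omega(\kappa^2|\log\epsilon|/\log^2\kappa)$ evaluations of $F$ and that every randomized method needs $\Omega(\kappa^{5/3}|\log\epsilon|/\log\kappa)$. Finally, we give a hybrid method with a random conjugate parameter that uses $O(\kappa^{5/3}|\log\epsilon|)$ evaluations in expectation. The upper bounds are independent of the dimension and require neither monotonicity nor a Lipschitz continuous Jacobian.
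\end{abstract}

{\bf Keywords.} Tangent vector field, Riemannian manifold, Polak-Ribi\`ere-Polyak method, evaluation complexity, lower bound, randomized method.

\vspace{3mm}
{\bf AMS subject classifications.} 65H10, 65K05, 90C56, 90C60.

\section{Introduction}\label{sec1}

Consider a Riemannian manifold $\cm$ of finite dimension, with metric $\ip{\cdot}{\cdot}$, norm $\|\cdot\|$ and Riemannian connection $\nabla$. We fix a smooth retraction $R$ and an associated vector transport $\ct$ \cite{AMS08}. For a $C^1$ tangent vector field $F$, with Jacobian $JF(X)[\xi]:=\nabla_\xi F$, we study methods that use only values of $F$ to solve
\begin{equation}\label{prb}
F(X)=0_X .
\end{equation}
Oja's vector field and the optimality conditions of trace ratio problems are typical instances \cite{YZBJ}. Their dimension is large, so we seek bounds that do not depend on it. Finite-difference minimization of $f:=\frac12\|F\|^2$, for instance, has a cost proportional to the dimension \cite{TMG26}.

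In Euclidean space, La Cruz, Mart\'inez and Raydan \cite{CMR06} and Cheng and Li \cite{CL09} combined the directions $\pm F$ with non-monotone line searches, and Li \cite{ML14} added a Polak-Ribi\`ere-Polyak (PRP) term. Yao, Zhao, Bai and Jin \cite{YZBJ} carried the last method over to manifolds under the name RDF-PRP. Their main result \cite[Theorem 3.4]{YZBJ} assumes a compact level set, a bounded vector transport, and Lipschitz continuity of $F$ with respect to the transport. It states that either $\liminf_k\|F(X_k)\|=0$ or each accumulation point $X_*$ satisfies
\begin{equation}\label{alt}
\ip{JF(X_*)[F(X_*)]}{F(X_*)}=0 .
\end{equation}
Oviedo and Lara \cite{OL20} obtained a similar alternative for a Riemannian spectral residual method. Neither result gives a rate. The closest quantitative work that we know is by Grapiglia and Chorobura \cite{GC21}. For Euclidean residual methods and a Lipschitz continuous Jacobian, they reach an $\epsilon$-approximate form of the alternative in $O(\epsilon^{-2}|\log\epsilon|)$ evaluations, and they obtain $O(|\log\epsilon|)$ for strongly monotone mappings.

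To measure the alternative, we put
\[
q(X):=\frac{\ip{JF(X)[F(X)]}{F(X)}}{\|F(X)\|^2}\qquad\text{where }F(X)\neq0_X .
\]
This is the derivative of $\log\|F\|$ along $F$. Let $L$ be the constant of Assumption \ref{ass} below. In Euclidean space it is the Lipschitz constant of $F$, and on a manifold it also accounts for the geometry. Fix $0<\theta\le L$ and write $\kappa:=L/\theta$. We call $X$ \emph{$\theta$-flat} if there is a point $Z$ with $F(Z)\ne0_Z$ such that
\begin{equation}\label{flat}
\dist(X,Z)\le\frac{\theta\,\|F(X)\|}{L^2}\qquad\text{and}\qquad |q(Z)|\le\theta .
\end{equation}
A nearby point is allowed because no modulus of continuity is assumed for $JF$. We call $X$ an \emph{$(\epsilon,\theta)$-solution} if $\|F(X)\|\le\epsilon$ or $X$ is $\theta$-flat. When $|q|>\theta$ wherever it is defined, this simply means $\|F(X)\|\le\epsilon$. Strongly monotone fields with modulus greater than $\theta$ have this property, but the property itself constrains only one direction at each point.

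Let $\epsilon<\|F(X_0)\|$ and $\Lambda_0:=1+\log(\|F(X_0)\|/\epsilon)$. Our results are the following.
\begin{itemize}
\item For every admissible choice of its parameters, we bound the number of iterates of RDF-PRP that are not $\theta$-flat before the residual reaches $\epsilon$ (Theorem \ref{thm:prp}). This implies the theorem of \cite{YZBJ} under weaker hypotheses. With geometric tolerances, an $(\epsilon,\theta)$-solution costs $O(\kappa^2\Lambda_0\log(2\kappa)+\Lambda_0^4)$ evaluations.
\item Every deterministic method needs $\Omega(\kappa^2\Lambda_0/\log^2\kappa)$ evaluations, and every randomized method needs $\Omega(\kappa^{5/3}\Lambda_0/\log\kappa)$ (Theorem \ref{thm:low}).
\item For a transport compatible with the retraction, a randomized hybrid method always returns an $(\epsilon,\theta)$-solution and uses $O(\kappa^{5/3}\Lambda_0)$ evaluations in expectation (Theorem \ref{thm:hyb}). With a single tolerance and a smooth merit function this gives $O(\epsilon^{-5/3}|\log\epsilon|)$ (Corollary \ref{cor:single}).
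\end{itemize}
The optimal exponent of $\kappa$ is therefore $2$ without randomization and $5/3$ with it. For strongly monotone Euclidean fields, by contrast, $O(\kappa|\log\epsilon|)$ evaluations suffice \cite{NS11}.

Several ingredients come from elsewhere. The random step of the hybrid method is a Riemannian form of the randomized Runge-Kutta scheme of order $3/2$ \cite{HM08,D11,KW17}. Random midpoints were used for root finding in \cite{RAMP}, with $O(1/k)$ guarantees under conditions such as cocoercivity and cohypomonotonicity. Our lower bounds use resisting oracles \cite{NY83}, chains with random hidden directions \cite{CDHS20}, and the dyadic factorization of a triangular matrix familiar from \cite{DNPR10}. They do not follow from lower bounds for initial value problems, because a solver for \eqref{prb} need not follow a trajectory and can use $\|F\|$ to detect its errors.

Section \ref{sec2} recalls RDF-PRP and section \ref{sec3} analyzes it. Section \ref{sec4} contains the lower bounds, section \ref{sec5} the hybrid method, and section \ref{sec6} some remaining questions.

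\section{The Riemannian Derivative-Free PRP Method}\label{sec2}

We state the method of \cite{YZBJ} with stopping tolerance zero. The first trial step may vary with $k$, as it does in the experiments there.

\begin{algorithm}[RDF-PRP]\label{alg:prp}\leavevmode
\begin{description}
\item[\rm Step 0.] Take $X_0\in\cm$, $t_1,t_2>0$, $\rho\in(0,1)$, $0<\lambda_{\min}<\lambda_{\max}<1$, $0<\alpha_{\min}\le\alpha_{\max}$, and numbers $\delta_k>0$ with finite sum $\delta$. Put $k=0$, $\Gamma_0=f(X_0)$ and $\Phi_0=1$.
\item[\rm Step 1.] Stop if $F(X_k)$ vanishes.
\item[\rm Step 2.] Put $\Delta X_0=-F(X_0)$ if $k=0$. Otherwise put
\[
\Delta X_k=-F(X_k)+\beta_k\ct_{\Delta Z_{k-1}}\Delta X_{k-1},\qquad
\beta_k=\frac{\ip{F(X_k)}{F(X_k)-\ct_{\Delta Z_{k-1}}F(X_{k-1})}}{\|F(X_{k-1})\|^2}.
\]
\item[\rm Step 3.] Pick $\alpha\in[\alpha_{\min},\alpha_{\max}]$. Let $\alpha_k$ be the first of $\alpha,\alpha\rho,\alpha\rho^2,\dots$ for which one of the two vectors $\Delta Z_k=\pm\alpha_k\Delta X_k$ satisfies
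\begin{equation}\label{ls}
f(R_{X_k}(\Delta Z_k))\le\Gamma_k+\delta_k-t_1\alpha_k^2\|\Delta X_k\|^2-t_2\alpha_k^2f(X_k).
\end{equation}
With this vector, put $X_{k+1}=R_{X_k}(\Delta Z_k)$.
\item[\rm Step 4.] Pick $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and put
\[
\Phi_{k+1}=\lambda_k\Phi_k+1,\qquad
\Gamma_{k+1}=\frac{\lambda_k\Phi_k(\Gamma_k+\delta_k)+f(X_{k+1})}{\Phi_{k+1}}.
\]
Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

Write $r_k=\|F(X_k)\|$, $f_k=f(X_k)$ and $\bar\Gamma_k=\Gamma_k+\delta_k$. Step 4 gives
\begin{equation}\label{gam}
\Gamma_{k+1}=\bar\Gamma_k-\frac{\bar\Gamma_k-f_{k+1}}{\Phi_{k+1}},\qquad
1+\lambda_{\min}\le\Phi_{k+1}\le\frac1{1-\lambda_{\max}} .
\end{equation}
By \eqref{ls} and induction, $f_{k+1}\le\Gamma_{k+1}\le\bar\Gamma_k\le f_0+\delta$. Hence each line search terminates, and all iterates lie in $\Omega:=\{X:f(X)\le f_0+\delta\}$. Moreover $\Gamma_k+\sum_{j\ge k}\delta_j$ is nonincreasing. So $\Gamma_k$ converges in an infinite run, and \eqref{gam} shows that $f_k$ has the same limit.

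\section{Convergence Analysis}\label{sec3}

We denote Euclidean norms by $|\cdot|$. The second part of our assumption says that the problem is regular on the length scale $\|F(X)\|/L$.

\begin{assumption}\label{ass}
There are constants $L>0$ and $C_0\ge1$ with the following properties.
\begin{enumerate}
\item If $X$ and $R_X(\xi)$ lie in $\Omega$, then $\|\ct_\xi\|\le C_0$ and $\|F(R_X(\xi))-\ct_\xi F(X)\|\le L\|\xi\|$.
\item Each $X\in\Omega$ with $r:=\|F(X)\|>0$ has a chart $\varphi$, defined on the open unit ball, with $\varphi(0)=X$ and
\[
\|\D\varphi(0)v\|=(r/L)|v|,\qquad \|\D\varphi(x)v\|\le2(r/L)|v|.
\]
In this chart, the coordinate expression $P$ of $F/L$ and the function $\nu:=\|F\|/r$ are $1$-Lipschitz. For $|x|\le\frac12$ and $|v|\le\frac14$, the retraction stays in the chart and satisfies
\begin{equation}\label{retr}
|R_x(v)-x-v-\tfrac12Q_x(v,v)|\le|v|^3,
\end{equation}
where $Q_x$ is symmetric and bilinear, $\|Q_x\|\le1$ and $\|Q_x-Q_y\|\le|x-y|$.
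\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:ass}
Assumption \ref{ass} holds in each of the following cases.
\begin{enumerate}
\item[\rm(a)] $\cm$ is Euclidean, $R_X(\xi)=X+\xi$, $\ct$ is the identity, and $F$ is $L$-Lipschitz. Here $\Omega$ may be unbounded.
\item[\rm(b)] The hypotheses of \cite{YZBJ} hold: $\Omega$ is compact, $\|\ct_\xi\|\le C_0$, and near $\Omega$ the quantity $\|F(R_X(\xi))-\ct_\xi F(X)\|$ is at most a constant times $\dist(X,R_X(\xi))$. Here any sufficiently large $L$ works.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), take $\varphi(x)=X+(r/L)x$ and $Q=0$. In case (b), compactness bounds $\dist(X,R_X(\xi))$ by a multiple of $\|\xi\|$ for $X\in\Omega$ and $\|\xi\|\le1$. This gives part 1 for such $\xi$, and for $\|\xi\|\ge1$ it follows from the boundedness of $F$ on $\Omega$. Next take normal coordinates of a fixed small radius around the points of $\Omega$. In them $F$ and $\|F\|$ have a common Lipschitz constant $L_1$, and the derivatives of $R$ up to order three are uniformly bounded. Rescale the coordinates by $r/L$. Then $P$ and $\nu$ are $(L_1/L)$-Lipschitz, while the second and third derivatives of $R$ are multiplied by $r/L$ and $(r/L)^2$. Since $r$ is bounded on $\Omega$, part 2 holds for large $L$.
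\end{proof}

In such a chart $|P(0)|=\nu(0)=1$, $|P|\le2$ and $q/L=\D\nu[P]/\nu$. The next lemma compares a short step with the flow of $F$. This replaces the usual Taylor expansion of $f$, which would need a Lipschitz continuous Jacobian.

\begin{lemma}\label{lem:step}
Under Assumption \ref{ass}, the following hold with absolute constants.
\begin{enumerate}
\item[\rm(a)] In any of the charts, let $|x|\le\frac14$, $s=\pm1$, $0<a\le\frac1{12}$ and $|v-sP(x)|\le1$. There is a point $x'$ with $|x'-x|\le2a$ such that
\[
\frac{\nu(R_x(av))}{\nu(x)}=1+\frac{as\,q(x')}{L}+O\big(a^2+a|v-sP(x)|\big).
\]
\item[\rm(b)] There is $c_0\in(0,\frac1{12}]$ with this property. If $X\in\Omega$ is neither a zero of $F$ nor $\theta$-flat, $\|\xi+F(X)\|\le c_0\|F(X)\|/\kappa$ and $0<L\alpha\le c_0/\kappa$, then
\[
\min_\pm\|F(R_X(\pm\alpha\xi))\|\le(1-\alpha\theta/2)\|F(X)\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
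Let $\Psi_t$ be the flow of $sP$. For $t\le a$, the point $\Psi_t(x)$ is within $2a$ of $x$, where $\nu\ge\frac12$ and $|q|\le4L$. The mean value theorem for $\log\nu(\Psi_t(x))$ gives $\nu(\Psi_a(x))=\nu(x)\exp(as\,q(x')/L)$. Also $|\Psi_a(x)-x-asP(x)|\le a^2$, and $R_x(av)=x+av+O(a^2)$ by \eqref{retr}. Since $\nu$ is $1$-Lipschitz, (a) follows.

For (b), use the chart at $X$. By \eqref{flat}, $|q|>\theta$ on the ball $|x|\le1/(2\kappa)$. By continuity, one sign $s$ gives $sq<-\theta$ on the whole ball. Apply (a) with $x=0$, $a=L\alpha$ and $v$ representing $-s\xi/L$. The ratio is at most $1-a/\kappa+O(c_0a/\kappa)$, and $a/\kappa=\alpha\theta$.
\end{proof}

In the rest of this section, $\lesssim$ denotes inequality up to a factor that depends only on $C_0$ and on the dimensionless parameters $\rho$, $\lambda_{\min}$, $\lambda_{\max}$, $L\alpha_{\min}$, $L\alpha_{\max}$, $t_1/L^2$ and $t_2/L^2$. For $0<\epsilon<r_0$ and an arbitrary integer $k_0\ge0$, put
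\[
\Lambda=1+\log\frac{2(f_0+\delta)}{\epsilon^2},\qquad
S=\Lambda+\frac1{\epsilon^2}\sum_{j\ge k_0}\delta_j,\qquad M=\Lambda(k_0+S).
\]
We measure the steps and the PRP corrections relative to the residual:
\[
p_k=\frac{C_0L\|\Delta Z_k\|}{r_k},\qquad
e_k=\frac{\|\Delta X_k+F(X_k)\|}{r_k},\qquad
\ell_k=\log_2\max\{1,2e_k\}.
\]

\begin{lemma}\label{lem:count}
Let Assumption \ref{ass} hold and let $r_k>\epsilon$ for $0\le k<N$. Counting and summing over these $k$, we have:
\begin{enumerate}
\item[\rm(a)] $\#\{k:p_k\ge x\}\lesssim k_0+S/x^2$ for $0<x\le1$, and $\sum_k\log(\bar\Gamma_k/f_k)\lesssim N+M$;
\item[\rm(b)] $\#\{k:e_k>c_0/\kappa\}\lesssim\kappa^2S+M$, and $\sum_k\ell_k\lesssim N+M^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_k=1-f_{k+1}/\bar\Gamma_k\in[0,1]$. By \eqref{gam} and $\Gamma_k\ge\epsilon^2/2$,
\[
\log\Gamma_{k+1}\le\log\Gamma_k+2\delta_k/\epsilon^2-(1-\lambda_{\max})\gamma_k .
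\]
Summing over $k_0\le k<N-1$ and using $\gamma_{N-1}\le1$, we get $\sum_{k_0\le k<N}\gamma_k\lesssim S$. Call $k\ge1$ regular if $\gamma_{k-1}\le\frac12$ and $\delta_k\le\epsilon^2$. The number of other indices is $\lesssim k_0+S$. A regular index satisfies $\bar\Gamma_k\le\bar\Gamma_{k-1}+\delta_k\le4f_k$, and every index satisfies $\log(\bar\Gamma_k/f_k)\le\Lambda$. Finally, \eqref{ls} gives
\begin{equation}\label{pk}
p_k^2\lesssim\gamma_k\bar\Gamma_k/f_k .
\end{equation}
These facts imply (a).

Step 2 and part 1 of Assumption \ref{ass} give $e_0=0$ and
\begin{equation}\label{ek}
e_{k+1}\le\frac{L\|\Delta Z_k\|}{r_k^2}\,C_0\|\Delta X_k\|\le p_k(1+e_k).
\end{equation}
If $p_k\le\frac14$, this yields $\ell_{k+1}\le\max\{0,\ell_k-1\}$. There are $\lesssim k_0+S$ other indices, and for them \eqref{pk} yields $\ell_{k+1}-\ell_k\lesssim\Lambda$. So the total increase of $\ell_k$ is $\lesssim M$, and in particular $\ell_k\lesssim M$. Each $k<N-1$ with $e_k>1$ and $p_k\le\frac14$ lowers $\ell_k$ by at least one. Therefore $\#\{k:e_k>1\}\lesssim M$, and $\sum_k\ell_k\lesssim N+M^2$. By \eqref{ek}, $e_k>c_0/\kappa$ forces $e_{k-1}>1$ or $p_{k-1}>c_0/(2\kappa)$. Part (a) now completes the proof of (b).
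\end{proof}

\begin{theorem}\label{thm:prp}
Let Assumption \ref{ass} hold, and suppose that Algorithm \ref{alg:prp} has $\|F(X_k)\|>\epsilon$ for $0\le k<N$. Then
\begin{equation}\label{main}
\#\{k<N:\ X_k\text{ is not $\theta$-flat}\}\lesssim\kappa^2S+M .
\end{equation}
In particular, an $(\epsilon,\theta)$-solution is reached after $\lesssim\kappa^2S+M$ iterations. These iterations use $\lesssim(\kappa^2S+M)\log(2\kappa)+M^2$ evaluations of $F$.
\end{theorem}

\begin{proof}
Let $X_k$ be not $\theta$-flat and let $e_k\le c_0/\kappa$, so that $r_k/2\le\|\Delta X_k\|\le2r_k$. By Lemma \ref{lem:step}(b), a trial step $\alpha\le c_0/(L\kappa)$ lowers $f$ by at least $\alpha\theta f_k/2$ for one of the signs. The two penalty terms in \eqref{ls} add up to at most $(8t_1+t_2)\alpha^2f_k$, and $f_k\le\bar\Gamma_k$. Hence
\begin{equation}\label{alow}
\alpha_k\ge\min\Big\{\alpha_{\min},\ \frac{\rho c_0}{L\kappa},\ \frac{\rho\theta}{16t_1+2t_2}\Big\}\gtrsim\frac1{L\kappa},
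\end{equation}
and so $p_k\gtrsim1/\kappa$. Lemma \ref{lem:count}(a) bounds the number of such indices, and Lemma \ref{lem:count}(b) bounds the number of indices with $e_k>c_0/\kappa$. This proves \eqref{main}.

Now let $X_N$ be the first $(\epsilon,\theta)$-solution. Iteration $k<N$ uses $\lesssim1+\log(\alpha_{\max}/\alpha_k)$ evaluations. If $e_k\le c_0/\kappa$, this is $\lesssim\log(2\kappa)$ by \eqref{alow}. Otherwise $k\ge1$, and \eqref{gam}, \eqref{ls} and \eqref{ek} give
\[
\bar\Gamma_k-f_k\ge\Big(1-\frac1{\Phi_k}\Big)(\bar\Gamma_{k-1}-f_k)
\gtrsim p_{k-1}^2f_{k-1}\gtrsim\frac{f_{k-1}}{\kappa^2(1+e_{k-1})^2}.
\]
Consider a trial step with $u:=L\alpha(1+e_k)\le\frac14$. By \eqref{retr}, its residual is at most $(1+2u)r_k$, and its penalty terms are $\lesssim u^2f_k$. It is therefore accepted as soon as $uf_k$ is below a fixed multiple of $\bar\Gamma_k-f_k$. Since $f_k\le\bar\Gamma_{k-1}$, the iteration uses
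\[
\lesssim\log(2\kappa)+\ell_{k-1}+\ell_k+\log(\bar\Gamma_{k-1}/f_{k-1})
\]
evaluations. We sum over $k$ by Lemma \ref{lem:count} and use $N\lesssim\kappa^2S+M$.
\end{proof}

The right side of \eqref{main} does not depend on $N$. In view of Lemma \ref{lem:ass}, the following consequence contains \cite[Theorem 3.4]{YZBJ}.

\begin{corollary}
Under Assumption \ref{ass}, an infinite run of Algorithm \ref{alg:prp} either has $\|F(X_k)\|\to0$ or has, for each $\theta\in(0,L]$, only finitely many iterates that are not $\theta$-flat. In both cases every accumulation point satisfies \eqref{alt}.
\end{corollary}

\begin{proof}
We saw in section \ref{sec2} that $r_k$ converges. If the limit is zero, every accumulation point is a zero of $F$. Otherwise apply \eqref{main} with $0<\epsilon<\inf_kr_k$ and let $N\to\infty$. Since $\theta$ is arbitrary and $q$ is continuous, \eqref{flat} gives $q(X_*)=0$.
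\end{proof}

\begin{corollary}\label{cor:geo}
Let Assumption \ref{ass} hold and let $\delta_k\le2^{-k}f_0$. Then Algorithm \ref{alg:prp} reaches an $(\epsilon,\theta)$-solution after $\lesssim\kappa^2\Lambda_0+\Lambda_0^2$ iterations and $\lesssim\kappa^2\Lambda_0\log(2\kappa)+\Lambda_0^4$ evaluations.
\end{corollary}

\begin{proof}
Take the least $k_0$ with $\sum_{j\ge k_0}\delta_j\le\epsilon^2$. Then $k_0,\Lambda,S\lesssim\Lambda_0$ and $M\lesssim\Lambda_0^2$.
\end{proof}

\section{Worst-Case Examples}\label{sec4}

In this section $\cm$ is a Euclidean space, the auxiliary notation is new, and all implied constants are absolute. A \emph{method} is any rule that chooses each evaluation point from the values of $F$ seen so far. A randomized method may also use a random seed, and is assumed to be measurable. We count the output as an evaluation point. No span condition and no bound on the points is imposed.

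\begin{theorem}\label{thm:low}
There are absolute constants $c,\kappa_0,\varepsilon_0>0$ such that the following holds for $\kappa=L/\theta\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, in a dimension that depends only on $\kappa$ and $\varepsilon$. For every method there is an $L$-Lipschitz $C^\infty$ field $F$ with $F(0)\ne0$ and
\begin{equation}\label{kras}
\ip{JF(X)[F(X)]}{F(X)}\ge2\theta\|F(X)\|^2\qquad\text{for all }X,
\end{equation}
such that $\|F\|>\varepsilon\|F(0)\|$ at each of the first $N$ evaluation points, where
\begin{enumerate}
\item[\rm(a)] $N\ge c\,\kappa^2\log(1/\varepsilon)/\log^2\kappa$ if the method is deterministic;
\item[\rm(b)] $N\ge c\,\kappa^{5/3}\log(1/\varepsilon)/\log\kappa$ if it is randomized, and the conclusion then holds with probability at least $3/4$.
\end{enumerate}
\end{theorem}

A field satisfying \eqref{kras} has no $\theta$-flat point, so these are lower bounds for finding an $(\epsilon,\theta)$-solution with $X_0=0$ and $\epsilon=\varepsilon\|F(0)\|$.

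The field will be a chain of locks. The flow opens a lock in bounded time by adding up $n$ small displacements in hidden directions, whereas one evaluation shows at most three of them. We write $[s]_a^b$ for $s$ clipped to $[a,b]$, and $s_\pm=\max\{\pm s,0\}$. For vectors these operations act componentwise.

Let $n$ be a large power of two and let $b_i(t)=(1-n\dist(t,i/n+\mathbb Z))_+$ for $1\le i\le n$. These functions have period $1$, mean $1/n$ and sum $1$. A \emph{lock} with parameter $\sigma>0$ consists of nonnegative unit vectors $v_1,\dots,v_n\in\R^m$, a finite nonempty set $\mathcal U$ of nonnegative vectors of norm at most $1$, and offsets $o_u\in[0,\sigma]$ for $u\in\mathcal U$. For each $u\in\mathcal U$ we require $\ip{u}{v_i}\in\{0,n\sigma\}$, with the value $n\sigma$ for at least $n/2$ indices $i$. Put
\[
w(t)=\frac1n\sum_{i=1}^nb_i(t)v_i,\qquad
V(t,y)=\max_{u\in\mathcal U}\big(c_u(t)-\ip{u}{y}-o_u\big),
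\]
where $c_u(t)=\int_0^t\ip{u}{w(s)}\,ds-t\int_0^1\ip{u}{w(s)}\,ds$. The function $\ip{u}{w}$ takes values in $[0,\sigma]$ and has mean at least $\sigma/2$. Thus $c_u$ is periodic and $|c_u|,|c_u'|\le\sigma$. It follows that $w$ and $V$ are $2$-Lipschitz, that $V$ is nonincreasing in each coordinate of $y$, and that
\begin{equation}\label{lock}
V\le\sigma+|y_-|,\qquad \partial_tV+\ip{\nabla_yV}{w}\le-\sigma/2\quad\text{almost everywhere}.
\end{equation}

\begin{example}\label{ex:det}
Let $h=1+\log_2n$ and $\sigma=1/(nh)$. Index the coordinates by the dyadic subintervals of $\{1,\dots,n\}$. Let $v^{(k)}$ equal $h^{-1/2}$ on the $h$ intervals that contain $k$, and zero elsewhere. For $0\le j\le n/2$, partition $\{j+1,\dots,n\}$ into at most $h$ dyadic intervals, and let $u^{(j)}$ equal $h^{-1/2}$ on these and zero elsewhere. Then $\ip{u^{(j)}}{v^{(k)}}$ is $1/h$ for $k>j$ and $0$ otherwise. For any permutation $\pi$, the vectors $v_i=v^{(\pi(i))}$ and $u^{(j)}$, with offsets $2j\sigma/n$, form a lock. We call $\pi(i)$ the rank of $i$.
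\end{example}

\begin{example}\label{ex:rand}
Let $\sigma=n^{-3/2}$ and let $v_1,\dots,v_n$ be the standard basis of $\R^n$. Together with the vectors $n^{-1/2}\sum_{i\in I}v_i$ for $\#I\ge n/2$, and zero offsets, they form a lock.
\end{example}

We now connect $K+1$ locks $(w^j,V^j)$ with the same $n$ and $\sigma$. Let
\[
\mu=\sigma\big(8+\log(1/\sigma)\big),\qquad a_j=(1-\mu)^j\quad(0\le j\le K),
\]
where $n$ is so large that $\mu\le\frac12$. Level $j$ has variables $y_j\in\R^m$ and $z_j\in\R$. We collect the variables of all levels in $\xi\in\R^d$. With $\zeta_j=z_j/a_j$, define
\begin{align*}
V_j&=V^j(t/a_j,y_j/a_j), &
\omega_j&=\big[\min\{2-\zeta_j,\ \zeta_0-2,\dots,\zeta_{j-1}-2\}\big]_0^1,\\
W(\zeta)&=\int_{[\zeta]_{-\sigma}^1}^1\frac{\sigma\,ds}{\max\{\sigma,s\}}, &
U_j&=[V_j+4\sigma]_0^{6\sigma}+W(\zeta_j),\\
B(\zeta)&=\min\{(\zeta-\sigma)_+,(4-\zeta)_+\}, &
\tau_j&=a_j[4-\zeta_j]_0^4,\qquad \bar z=(z_K-2a_K)_+ .
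\end{align*}
Note that $0\le U_j\le\mu$ and that at most one $\omega_j$ is nonzero at any point. The function that will become the residual is
\[
H(t,\xi)=\sum_ja_j\omega_jU_j+100\sqrt\mu\,|\tau|+|\xi_-|-\bar z .
\]
We define a speed $g_t$ and a nonnegative vector $g\in\R^d$ by
\[
g_t=\sum_ja_j\omega_j,\qquad g_{y_j}=a_j\omega_jw^j(t/a_j),\qquad
g_{z_j}=a_j\omega_j[-V_j-3\sigma]_0^\sigma+a_jB(\zeta_j)+\mathbf 1_{\{j=K\}}\bar z .
\]
Thus $z_j$ starts to move when $V_j$ falls below $-3\sigma$. It is then amplified by $B$ until it switches on the next level. For $\lambda\in[1,9]^d$, let $G_\lambda$ be the field with components $g_t$ and $\lambda_i(g_i+(\xi_i)_-)$ for $1\le i\le d$.

\begin{lemma}\label{lem:chain}
The maps $H$, $g_t$ and $g$ are $O(1)$-Lipschitz. For every $\lambda\in[1,9]^d$,
\begin{equation}\label{chain}
|H|+a_K\lesssim|G_\lambda|,\qquad -\D H[G_\lambda]\gtrsim\sigma|G_\lambda|\quad\text{almost everywhere}.
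\end{equation}
\end{lemma}

\begin{proof}
Each $\omega_j$ is $(1/a_j)$-Lipschitz, because $a_i\ge a_j$ for $i<j$. Every term containing $\omega_j$ is the product of $a_j\omega_j$ and a bounded $O(1/a_j)$-Lipschitz map, so it is $O(1)$-Lipschitz. These terms are nonzero on disjoint open sets, so their sum over $j$ is also $O(1)$-Lipschitz. The remaining terms act coordinatewise or are norms of maps that do.

Fix a point. Let $\ell$ be the least index with $\zeta_\ell<3$, or $\ell=K$ if there is none. If $\omega_j>0$, then $j\ge\ell$. Put
\[
a=a_\ell,\qquad p=\big|(a_jB(\zeta_j))_j\big|,\qquad p'=|\xi_-|+\bar z .
\]
There are three possibilities: $\zeta_\ell\le1$, and then $\omega_\ell=1$; $1<\zeta_\ell<3$, and then $p\ge a/2$; or $\ell=K$ and $\zeta_K\ge3$, and then $p'\ge a$. All summands of $G_\lambda$ are nonnegative, so
\[
|G_\lambda|\asymp a+p+p'.
\]
For $j<\ell$ we have $\tau_j=a_jB(\zeta_j)$, and $\sum_{j\ge\ell}a_j^2\le a^2/\mu$. Hence $\sqrt\mu\,|\tau|\le p+4a$, and the first inequality in \eqref{chain} follows.

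Denote the derivative along $G_\lambda$ by a dot. At almost every point, a finite maximum or minimum has the derivative of any piece that attains it. Every coordinate of $\xi$ is nondecreasing along $G_\lambda$. The derivative of $|\xi_-|-\bar z$ is at most $-p'$. Since $\tau_j\ge a_jB(\zeta_j)$, the derivative of $100\sqrt\mu\,|\tau|$ is at most
\[
-\frac{100\sqrt\mu\,p^2}{|\tau|}\le-\frac{100\mu p^2}{p+4a}.
\]
The last bound also holds almost everywhere on $\{\tau=0\}$, where $p=0$.

Suppose that $\omega_j>0$. By \eqref{lock} and the monotonicity of $V^j$, we have $\dot V_j\le-\omega_j\sigma/2$, so $\dot U_j\le0$. The derivative $\dot\omega_j$ can be positive only if $\omega_j=\zeta_i-2\in(0,1)$ for some $i<j$. In that case $\dot\omega_j\le9B(\zeta_i)\le18$. Moreover $\ell\le i<j$, so $2<\zeta_\ell<3$ and $p\ge a$. Consequently
\[
a_jU_j\dot\omega_j\le18\mu a\le\frac{90\mu p^2}{p+4a}.
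\]
Altogether,
\[
\dot H\le-p'-\frac{10\mu p^2}{p+4a}+\sum_ja_j\omega_j\dot U_j,
\]
and the last sum is nonpositive. If $p\ge a/2$ or $p'\ge\sigma a$, the first two terms already give $-\dot H\gtrsim\sigma(a+p+p')$.

In the remaining case $\omega_\ell=1$, $-\sigma<\zeta_\ell\le1$, and $V_\ell<2\sigma$ by \eqref{lock}. If $V_\ell>-4\sigma$, then $\dot U_\ell\le\dot V_\ell\le-\sigma/2$. If $V_\ell\le-4\sigma$, then $\dot\zeta_\ell\ge\sigma+B(\zeta_\ell)=\max\{\sigma,\zeta_\ell\}$, so the term $W$ gives $\dot U_\ell\le-\sigma$ almost everywhere. Either way $-\dot H\ge\sigma a/2\gtrsim\sigma|G_\lambda|$.
\end{proof}

Next we smooth the chain. Let $0<\eta\le\sigma a_K/(10n)$. Let $\hat H,\hat g_t,\hat g$ be the convolutions of $H,g_t,g$ with a smooth probability density supported in the ball of radius $\eta$. Replace $s_-$ in the definition of $G_\lambda$ by a smooth $1$-Lipschitz function $\psi\ge0$ that vanishes on $[-\eta,\infty)$ and satisfies $s_--2\eta\le\psi(s)\le s_-$. At any point, the resulting field $\hat G_\lambda$ differs by $O(\eta\sqrt d)$ from every value of $G_\lambda$ in the surrounding $\eta$-ball. Since $|\nabla H|\lesssim1$ and $|G_\lambda|\gtrsim a_K$, averaging shows that \eqref{chain} holds everywhere for $\hat H$ and $\hat G_\lambda$ once $\eta$ is small. We fix such an $\eta$, independently of $\lambda$ and of the ranks in Example \ref{ex:det}. As $|H(0)|\le401$, we may also assume $|\hat H(0)|\le402$.

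To hide the coordinates, we work on $\R\times(\R^D)^d$, with points $(t,x_1,\dots,x_d)$ and unit vectors $e_1,\dots,e_d\in\R^D$. We define functions $\xi_i$ and a field $\tilde G=(\hat g_t,\tilde G_1,\dots,\tilde G_d)$ in one of two ways. For part (a) of the theorem,
\begin{equation}\label{lin}
\xi_i=\ip{x_i}{e_i},\qquad \tilde G_i=\big(\hat g_i+\psi(\xi_i)\big)e_i .
\end{equation}
For part (b), with $s_i=\ip{x_i}{e_i}/|x_i|$,
\begin{equation}\label{cone}
\xi_i=\ip{x_i}{e_i}-\chi_0(|x_i|),\qquad
\tilde G_i=2\hat g_ie_i+\psi(\xi_i)A_i,\qquad A_i=-4\frac{x_i}{|x_i|}+8\chi_1(s_i)e_i .
\end{equation}
Here $\chi_0$ is smooth and vanishes near $0$, with $0\le\chi_0'\le\frac12$ and $\chi_0'=\frac12$ on $[\eta/2,\infty)$. The smooth function $\chi_1$ takes values in $[0,1]$, and equals $0$ for $s\le\frac18$ and $1$ for $s\ge\frac14$. The product $\psi(\xi_i)A_i$ is zero near $x_i=0$.

\begin{lemma}\label{lem:lift}
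In both cases $\tilde F=\hat H(t,\xi)\,\tilde G/|\tilde G|$ is smooth and $O(1)$-Lipschitz, $|\tilde F|=|\hat H|$, and $-\ip{J\tilde F[\tilde F]}{\tilde F}\gtrsim\sigma|\tilde F|^2$.
\end{lemma}

\begin{proof}
We claim that $\tilde G$ is $O(1)$-Lipschitz and that, at each point, the derivative of $(t,\xi)$ along $\tilde G$ equals $\hat G_\lambda$ for some $\lambda\in[1,9]^d$ with $|\hat G_\lambda|\asymp|\tilde G|$. This is clear for \eqref{lin}.

For \eqref{cone}, we have $|\nabla\xi_i|\le\frac32$ and $\ip{\nabla\xi_i}{2e_i}\in[1,3]$. Where $\psi(\xi_i)>0$ we have $|x_i|>2\eta/3$, so $\nabla\xi_i=e_i-x_i/(2|x_i|)$ and
\[
\ip{\nabla\xi_i}{A_i}=2-4s_i+8\chi_1(s_i)(1-s_i/2)\in[1,9].
\]
Furthermore $|A_i|\le12$, $\|\D A_i\|\lesssim1/|x_i|$ and $\psi(\xi_i)\le\frac32|x_i|$. Since $\psi(\xi_i)A_i$ depends only on $x_i$, the claim follows.

By \eqref{chain}, $\tilde G$ never vanishes and $\|J\tilde F\|\lesssim1+|\hat H|/|\tilde G|\lesssim1$. Differentiating $\frac12|\tilde F|^2=\frac12\hat H^2$ along $\tilde F$ gives $\ip{J\tilde F[\tilde F]}{\tilde F}=\hat H^2\,\D\hat H[\hat G_\lambda]/|\tilde G|$, and \eqref{chain} applies again.
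\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use Example \ref{ex:det} with \eqref{lin} for (a), and Example \ref{ex:rand} with \eqref{cone} for (b). By Lemma \ref{lem:lift}, there are absolute constants $C_1,C_2$ such that $F=-(L/C_1)\tilde F$ is $L$-Lipschitz and satisfies \eqref{kras} whenever $\sigma\ge C_2/\kappa$. Take the largest power of two $n$ with $\sigma\ge C_2/\kappa$. Then $\mu\asymp(\log\kappa)/\kappa$, with $n\asymp\kappa/\log\kappa$ in (a) and $n\asymp\kappa^{2/3}$ in (b). Let $\ell_*$ be the largest integer with $(1-\mu)^{\ell_*}>402\varepsilon$, and set
\[
K=\ell_*+\lceil1/\mu\rceil,\qquad N=(\ell_*+1)\lfloor n/6\rfloor\gtrsim\frac n\mu\log\frac1\varepsilon .
\]
This $N$ has the required size.

\emph{Revealing the directions.} Divide the $N$ evaluations into stages $\ell=0,\dots,\ell_*$ of length $\lfloor n/6\rfloor$. An evaluation at $(t,x)$ in stage $\ell$ \emph{touches} the index $i$ if $b_i(t'/a_\ell)\ne0$ for some $t'$ with $|t'-t|\le\eta$. It touches at most three indices, so a stage touches at most $n/2$. Before answering, we declare the coordinates of $y_\ell$ in the supports of the touched $v_i$ to be \emph{revealed}. At the end of the stage, all coordinates of level $\ell$ are revealed.

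Consider an evaluation in stage $\ell$ at which
\begin{equation}\label{quiet}
\xi_i\le\eta\ \text{ for every unrevealed coordinate }i,\qquad V_\ell\ge-3\sigma\ \text{ on the $\eta$-ball around }(t,\xi).
\end{equation}
On this ball $\zeta_j\le\sigma$ for $j\ge\ell$. Hence $\bar z=0$, $B(\zeta_j)=0$ for $j\ge\ell$, and $\omega_j=0$ for $j>\ell$. It follows that $\hat g_i=0$ for every unrevealed $i$, and that the locks after level $\ell$ do not affect the answer. It also follows that
\[
\hat H\ge300\sqrt\mu\,\Big(\sum_{j=\ell}^Ka_j^2\Big)^{1/2}\ge a_\ell>402\varepsilon\ge\varepsilon|\hat H(0)|.
\]
The same estimate gives $\hat H(0)\ge1$. So it suffices to ensure \eqref{quiet} at all $N$ evaluations.

\emph{Part (a).} Let $D>N$. We choose the ranks and the vectors $e_i$ while the method runs. Within a stage, indices receive the ranks $1,2,\dots$ in the order in which they are first touched. The remaining ranks are assigned at the end of the stage. When coordinate $i$ is revealed, we choose $e_i$ orthogonal to the $i$th blocks of all evaluation points so far, including the current one. A \emph{completion} is any assignment of the missing ranks and vectors that has this orthogonality property.

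Suppose that $J\le n/2$ ranks have been assigned in stage $\ell$, and take any completion. At the current point all unrevealed $\xi_i$ vanish. For $j\ge J$, the vector $u^{(j)}$ is supported on unrevealed coordinates, so $|\ip{u^{(j)}}{y_\ell/a_\ell}|\le\sigma/(10n)$ on the $\eta$-ball. The piece of $V_\ell$ with index $J$ is thus at least $-2\sigma-\sigma/(10n)$, which proves \eqref{quiet}.

If $i$ has rank $j+1$, then $c_{u^{(j)}}(t)-c_{u^{(j+1)}}(t)=\sigma\int_0^t(b_i-1/n)$, which has modulus at most $\sigma/n$. On the ball, a piece with index $j>J$ therefore exceeds the piece with index $J$ by at most
\[
(j-J)\frac\sigma n-2(j-J)\frac\sigma n+\frac{\sigma}{5n}<0 .
\]
So only the pieces with $j\le J$ matter, and they depend only on the assigned ranks. The same is true of $w^\ell$ on the ball, and $\tilde G_i=0$ for unrevealed $i$. Hence all completions give the same value of $F$, and we answer with this value. Any final completion is consistent with all $N$ answers.

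\emph{Part (b).} Let the $e_i$ be independent and uniform on the unit sphere. Call an evaluation \emph{blind} if $|\ip{x_i}{e_i}|\le|x_i|/8$ for every unrevealed $i$. Since $\chi_0(s)\ge s/2-\eta/4$, these coordinates then satisfy $\xi_i\le\eta$. At least $n/2$ coordinates of $y_\ell$ are unrevealed, and the corresponding piece gives $V_\ell\ge-\sigma-2\eta\sqrt n/a_\ell\ge-2\sigma$ on the ball. So a blind evaluation satisfies \eqref{quiet}, and $\tilde G_i=-4\psi(\xi_i)x_i/|x_i|$ for unrevealed $i$.

Run the method with a modified oracle that always uses this last formula for the unrevealed blocks, and that answers $0$ if the modified $\tilde G$ vanishes. Its answers depend on an unrevealed $e_i$ only through the numbers $\ip{x_i}{e_i}$. If all evaluations of the modified run are blind, it coincides with the true run.

Fix $i$, the seed, and all $e_{i'}$ with $i'\ne i$. Apply Gram-Schmidt to the $i$th blocks of the points evaluated in the modified run while $i$ is unrevealed. This gives at most $N$ orthonormal vectors $u_1,u_2,\dots$, which we pad with zeros. Each $u_k$ is determined by the numbers $\ip{u_j}{e_i}$ with $j<k$. Conditionally on these numbers, the component of $e_i$ orthogonal to $u_1,\dots,u_{k-1}$ has a rotationally invariant law. Hence $\E\ip{u_k}{e_i}^2\le1/(D-N)$. Coordinate $i$ can violate blindness only if $\sum_k\ip{u_k}{e_i}^2>1/64$. By Markov's inequality and a union bound, all evaluations are blind with probability at least $1-64Nd/(D-N)$. This is at least $3/4$ for large $D$. By averaging, some fixed choice of the $e_i$ achieves the same probability over the seed.
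\end{proof}

The lower bounds for $(\epsilon,\theta)$-solutions persist if compact level sets are required, as in \cite{YZBJ}. Indeed, add $2L\chi_1(|X|/\varrho)X$ to $F$. The new field is $O(L)$-Lipschitz, its norm tends to infinity with $|X|$, and it agrees with $F$ for $|X|\le\varrho/8$. For large $\varrho$, this ball contains the $N$ evaluation points together with their neighborhoods in \eqref{flat}. In case (b) this is true with probability arbitrarily close to one.

\section{Hybrid Method}\label{sec5}

By Corollary \ref{cor:geo} and Theorem \ref{thm:low}(a), no deterministic method has a better exponent of $\kappa$ than RDF-PRP. We now attain the exponent in Theorem \ref{thm:low}(b) by combining short residual steps with conjugate gradient steps whose parameter is random. We assume that, in the charts of Assumption \ref{ass},
\begin{equation}\label{comp}
|\ct_vv-v-Q_x(v,v)|\le|v|^3\qquad(|x|\le\tfrac14,\ |v|\le\tfrac14),
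\end{equation}
where $v$ is based at $x$. This is trivial in case (a) of Lemma \ref{lem:ass}. In case (b), the same rescaling shows that it holds for large $L$ whenever $\ct_\xi\xi=\D R_X(\xi)[\xi]$. Thus every retraction may be used, with its differential as the transport. The exponential map with parallel translation also qualifies.

Let $A$ be a sufficiently large absolute constant, and put
\[
m=\lceil A\kappa^{2/3}\rceil,\quad n=\lceil A\kappa\rceil,\quad J=\lceil\tfrac13\log_2(2\kappa)\rceil,\quad h=\frac1{16m},\quad a=\frac1{16n}.
\]
A \emph{short step} with sign $s$ maps $Z$ to $Z^+=R_Z(saF(Z)/L)$. It \emph{passes} if $\|F(Z^+)\|\le(1-a/(2\kappa))\|F(Z)\|$, and it \emph{fails} otherwise. A \emph{double step} with sign $s$ draws a new uniform number $\tau\in[0,1]$ and maps $Y$ to $Y^+$ by
\begin{equation}\label{dbl}
\xi=\frac{shF(Y)}L,\qquad Y'=R_Y(\tau\xi),\qquad Y^+=R_{Y'}\Big(\frac{shF(Y')}L-\tau\,\ct_{\tau\xi}\xi\Big).
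\end{equation}
The last direction has the form used in Step 2 of Algorithm \ref{alg:prp}, with $-\tau$ in place of $\beta_k$. A \emph{sweep} consists of $m$ consecutive double steps.

\begin{algorithm}[Randomized hybrid method]\label{alg:hyb}\leavevmode
\begin{description}
\item[\rm Step 0.] Take $L$, $\theta\in(0,L]$ and $\epsilon>0$, and put $X=X_0$.
\item[\rm Step 1.] If $\|F(X)\|\le\epsilon$, return $X$.
\item[\rm Step 2.] If the short step from $X$ fails for both signs, return $X$. Otherwise fix a sign $s$ for which it passes.
\item[\rm Step 3.] Run up to $J$ independent sweeps with sign $s$, each starting at $X$. As soon as one ends at a point $Y$ with $\|F(Y)\|\le(1-\frac1{64\kappa})\|F(X)\|$, put $X=Y$ and go to Step 1.
\item[\rm Step 4.] Take $n$ consecutive short steps with sign $s$, starting at $X$. At the first failure, return the point from which the failed step started. If all pass, replace $X$ by the last point and go to Step 1.
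\end{description}
\end{algorithm}

The method stores a fixed number of points and tangent vectors. All implied constants in this section are absolute.

\begin{lemma}\label{lem:sweep}
Let Assumption \ref{ass} and \eqref{comp} hold. In the chart at $X$, let $\Psi_t$ be the flow of $sP$ and let $x_*=\Psi_{1/16}(0)$. Let $z_0,\dots,z_n$ be generated by short steps and $x_0,\dots,x_m$ by a sweep, with sign $s$ and $z_0=x_0=0$. For large $A$ all these points have norm at most $\frac14$, and
\[
|z_n-x_*|=O(a),\qquad \E|x_m-x_*|^2=O(h^3),
\]
with constants independent of $A$.
\end{lemma}

\begin{proof}
Consider a double step from $x$ with $|x|\le\frac14$, and put $v=\tau hsP(x)$, $y=R_x(v)$ and $u=hsP(y)-\ct_vv$. By \eqref{retr} and \eqref{comp},
\[
y=x+v+\tfrac12Q_x(v,v)+O(h^3),\qquad u=hsP(y)-v-Q_x(v,v)+O(h^3).
\]
In particular $u=(1-\tau)hsP(x)+O(h^2)$. Expanding $x^+=R_y(u)$, and using the Lipschitz continuity of $P$ and $Q$, we obtain
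\[
x^+=x+hsP\big(x+\tau hsP(x)\big)+\tfrac12(1-2\tau)h^2Q_x\big(P(x),P(x)\big)+O(h^3).
\]
The term containing $Q_x$ has mean zero. On the other hand,
\[
\Psi_h(x)=x+hs\int_0^1P\big(x+thsP(x)\big)\,dt+O(h^3).
\]
So the local error $\zeta=x^+-\Psi_h(x)$ satisfies $|\zeta|=O(h^2)$ and $|\E\zeta|=O(h^3)$. Similarly, a short step has local error $O(a^2)$.

The exact trajectory stays in the ball of radius $\frac18$, and $\Psi_t$ is $e^t$-Lipschitz. By induction, the global errors are always $O(a)$ and $O(h)$, respectively, and all points stay in the ball of radius $\frac14$. Let $d_j=x_j-\Psi_{jh}(0)$. Then
\[
\E\big[|d_{j+1}|^2\mid x_j\big]\le e^{2h}|d_j|^2+O(h^3)|d_j|+O(h^4)\le e^{3h}|d_j|^2+O(h^4).
\]
Since $mh=\frac1{16}$, this gives $\E|d_m|^2=O(h^3)$.
\end{proof}

\begin{theorem}\label{thm:hyb}
Let Assumption \ref{ass} and \eqref{comp} hold, and let $0<\epsilon<\|F(X_0)\|$. Every run of Algorithm \ref{alg:hyb} returns an $(\epsilon,\theta)$-solution after $O(\kappa^2\Lambda_0)$ evaluations of $F$, and this remains true if Step 3 is omitted. With Step 3, the expected number of evaluations is
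\[
O\Big(\kappa^{5/3}\Big(1+\log\frac{\|F(X_0)\|}{\epsilon}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Call one execution of Steps 2--4 a round. A round that does not return a point multiplies the residual by at most $1-1/(64\kappa)$. For Step 4 this holds because
\begin{equation}\label{fall}
\Big(1-\frac a{2\kappa}\Big)^n\le e^{-1/(32\kappa)}\le1-\frac1{40\kappa}.
\end{equation}
Thus all rounds start in $\Omega$, and there are $O(\kappa\Lambda_0)$ of them. Each costs $O(Jm+n)=O(\kappa)$ evaluations.

We check the output in the chart at the start of the last round. For large $A$, the error term in Lemma \ref{lem:step}(a) for a short step is at most $a/(4\kappa)$. So a step that passes has a point with $sq<0$ within distance $2a$ of its start, and a step that fails has such a point with $sq>-\theta$. If Step 2 returns, there are nearby points with $q>-\theta$ and with $q<\theta$. If Step 4 returns, the failed step follows one that passed, so there are nearby points with $sq>-\theta$ and with $sq<0$. In both cases the intermediate value theorem gives a point with $|q|\le\theta$ at coordinate distance $O(a)$ from the output $Z$. Since $\nu\ge\frac34$ at $Z$, the Riemannian distance is $O(a\|F(Z)\|/L)$. For large $A$ this is at most $\theta\|F(Z)\|/L^2$, so $Z$ is $\theta$-flat.

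For the expected cost, condition on the history up to Step 3 of a round, and let $\pi$ be the probability that one sweep is accepted. If $\pi\ge\frac12$, the expected cost of the round is $O(m+2^{-J}n)=O(\kappa^{2/3})$. Such rounds contribute $O(\kappa^{5/3}\Lambda_0)$ in total.

Now let $\pi<\frac12$. We claim that Step 4, if reached, returns a point. Otherwise $\nu(z_n)\le1-1/(40\kappa)$ by \eqref{fall}. We have $a\le1/(A\kappa)$ and $h^3\le1/(A^3\kappa^2)$. For large $A$, Lemma \ref{lem:sweep} therefore gives $|z_n-x_*|\le1/(250\kappa)$, and also $|x_m-x_*|\le1/(250\kappa)$ with probability at least $\frac12$. On this event
\[
\nu(x_m)\le1-\frac1{40\kappa}+\frac2{250\kappa}\le1-\frac1{64\kappa},
\]
which contradicts $\pi<\frac12$. Hence a round with $\pi<\frac12$ ends the algorithm with conditional probability $(1-\pi)^J\ge2^{-J}$. The algorithm ends only once, so the expected number of such rounds is at most $2^J=O(\kappa^{1/3})$. They contribute $O(\kappa^{4/3})$ evaluations in expectation.
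\end{proof}

For comparison with the bound $O(\epsilon^{-2}|\log\epsilon|)$ of \cite{GC21}, we record a pointwise statement with one tolerance.

\begin{corollary}\label{cor:single}
In case (a) of Lemma \ref{lem:ass}, suppose that $\grad f$ is $L_f$-Lipschitz on $\{X:\|F(X)\|\le2r_0\}$. Let $\theta=\min\{L,\ \epsilon/(r_0(4+L_f/L^2))\}$. Then Algorithm \ref{alg:hyb} returns a point $X$ with
\[
\|F(X)\|\le\epsilon\qquad\text{or}\qquad\frac{|\ip{\grad f(X)}{F(X)}|}{\|F(X)\|}\le\epsilon .
\]
For fixed $L$, $L_f$ and $r_0$, the expected number of evaluations is $O(\epsilon^{-5/3}|\log\epsilon|)$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
Suppose that the output $X$ is $\theta$-flat, with $r=\|F(X)\|\le r_0$ and $Z$ as in \eqref{flat}. Then $\|F(Z)\|\le2r$, the unit vectors $F/\|F\|$ at $X$ and $Z$ differ by at most $2\theta/L$, and $\|\grad f(X)\|\le Lr$. So the displayed quotient is at most $|q(Z)|\,\|F(Z)\|+L_f\theta r/L^2+2\theta r\le\epsilon$. The cost follows from Theorem \ref{thm:hyb}.
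\end{proof}

\section{Conclusions}\label{sec6}

We have replaced the asymptotic alternative of \cite{YZBJ} by evaluation bounds and shown that their exponents of $\kappa$ cannot be improved. RDF-PRP attains the optimal deterministic exponent $2$, and the hybrid method attains the optimal randomized exponent $5/3$. The best upper bounds exceed the lower bounds by factors $\log^2\kappa$ and $\log\kappa$, respectively, and we do not know the exact powers of the logarithm. The worst-case examples have large dimension, so the complexity in a fixed dimension is not settled here. The hybrid method takes $L$ as an input and has not been tested numerically.

\begin{thebibliography}{99}\small

\bibitem{AMS08} P.-A. Absil, R. Mahony, and R. Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}, Princeton University Press, 2008.

\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.}, 184 (2020), 71--120.

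\bibitem{CL09} W. Cheng and D.-H. Li, A derivative-free nonmonotone line search and its application to the spectral residual method, \emph{IMA J. Numer. Anal.}, 29 (2009), 814--825.

\bibitem{D11} T. Daun, On the randomized solution of initial value problems, \emph{J. Complexity}, 27 (2011), 300--311.

\bibitem{DNPR10} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, Differential privacy under continual observation, \emph{Proc. 42nd ACM STOC}, 2010, 715--724.

\bibitem{GC21} G. N. Grapiglia and F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, \emph{Comput. Appl. Math.}, 40 (2021).

\bibitem{HM08} S. Heinrich and B. Milla, The randomized complexity of initial value problems, \emph{J. Complexity}, 24 (2008), 77--88.

\bibitem{KW17} R. Kruse and Y. Wu, Error analysis of randomized Runge-Kutta methods for differential equations with time-irregular coefficients, \emph{Comput. Methods Appl. Math.}, 17 (2017), 479--498.

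\bibitem{CMR06} W. La Cruz, J. M. Mart\'inez, and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, \emph{Math. Comp.}, 75 (2006), 1429--1448.

\bibitem{ML14} M. Li, A derivative-free PRP method for solving large-scale nonlinear systems of equations and its global convergence, \emph{Optim. Methods Softw.}, 29 (2014), 503--514.

\bibitem{RAMP} Z. Luo, M. B. Sahin, A. Upadhyay, B. Sharif, and A. Hashemi, RAMPAGE: RAndomized Mid-Point for debiAsed Gradient Extrapolation, arXiv:2603.22155, 2026.

\bibitem{NY83} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{NS11} Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, \emph{Discrete Contin. Dyn. Syst.}, 31 (2011), 1383--1396.

\bibitem{OL20} H. Oviedo and H. Lara, Spectral residual method for nonlinear equations on Riemannian manifolds, arXiv:2011.13510, 2020.

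\bibitem{TMG26} T. Taminiau, E. Massart, and G. N. Grapiglia, Riemannian optimization with finite-difference gradient approximations, arXiv:2601.08751, 2026.

\bibitem{YZBJ} T.-T. Yao, Z. Zhao, Z.-J. Bai, and X.-Q. Jin, A Riemannian derivative-free Polak-Ribi\'ere-Polyak method for tangent vector field, arXiv:1901.04700, 2019.

\end{thebibliography}

\end{document}
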